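# A short proof of the shortest-path test for sensor attack detectability, with a corrected verifier

Claude

*Autonomous unpublished manuscript*

**Abstract.** An attacker who inserts and deletes sensor readings can endanger a control system while showing its supervisor only legal behavior. Fahim, Oliveira and Meira-Góes (2025) introduced $\lambda$-sensor-attack detectability to measure the statistical evidence that such attacks leave, and reduced its verification to a shortest path problem. We give a short, self-contained proof of the reduction in their setting: a finite, deterministic, fully observed plant with transition probabilities, a finite-state supervisor, and a critical state entered only by controllable events. Apart from the value 1, detection levels are exactly the logistic transforms of the weights of the words marked by a verifier. Taking infima gives the polynomial-time test and the best confidence level. To cover all complete, consistent and successful attackers, the verifier must allow insertions out of its marked states. We show by example that the original statement fails without this correction. The same proof shows that the original verifier is exact for attackers who never insert while a transition to the critical state is enabled.

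**Keywords:** Discrete event systems; supervisory control; sensor deception; intrusion detection; shortest paths

## 1 Introduction

The controller of a cyber-physical system knows its plant through sensor readings, so whoever can alter the readings can influence the control decisions. At the supervisory layer, this threat is studied with discrete event models in which an attacker edits the events sent to the supervisor.

Logical intrusion detectors raise an alarm when an observation is impossible in the nominal system (Carvalho et al., 2018; Lima et al., 2019). They miss attacks whose observations are merely unlikely. Meira-Góes et al. (2020) addressed such attacks with $\epsilon$-safety, a likelihood condition for one fixed attack strategy, and Fahim and Meira-Góes (2024) verified this condition in polynomial time.

Fahim et al. (2025) then imposed the condition on all complete, consistent and successful strategies, calling the property $\lambda$-sensor-attack detectability ($\lambda$-sa). Their main result, Theorems 1–3 of that paper, tests it by running the Bellman–Ford algorithm on a weighted verifier. Their proof, the only one we know, builds an attacked plant, an attacked supervisor and their composition, and relates these models to strategies through four propositions. It treats negative cycles separately, selects a minimizing strategy and string, and uses a contradiction argument in each direction. We ask:

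*Can the detection levels be read directly from the verifier?*

They can. We place the detector's stopping rule on plant moves only. One pass along the attacker's output then identifies both the detection language and the likelihood ratio, and the theorem reduces to an equality between two sets of numbers. No intermediate automaton or minimizing strategy is needed.

The verifier, its logarithmic weights, the use of Bellman–Ford, and the idea of cutting a word into blocks to obtain a strategy are taken from Fahim et al. (2025). Verifiers of this kind go back to Yoo and Lafortune (2002). Ratios of word weights are also studied for general weighted automata, where their boundedness is decidable in polynomial time in the unambiguous case (Chistikov et al., 2022).

For the model of Fahim et al. (2025), recalled in Sections 3–5, we provide:

1. A direct proof of the shortest-path test for all complete, consistent and successful strategies, using a corrected verifier. The only result we import is the Bellman–Ford algorithm.
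2. A bound of $O(|\Sigma||X_R|^2|X_G|^4)$ arithmetic operations, where $\Sigma$, $X_R$ and $X_G$ are the sets of events, supervisor states and plant states. For a fixed alphabet, this implies the original bound $O(|X_G\times X_R|^4)$.
3. A counterexample to the "if" direction of their Theorem 2 with the verifier as printed, and a class of strategies for which that verifier is exact.

Section 2 presents a running example. Sections 3 and 4 describe the system and the attacker, and Section 5 states the problems. The proof and the counterexample are in Section 6. Section 7 concludes.

## 2 Motivating Example

We borrow the collision avoidance scenario of Meira-Góes et al. (2020) and Fahim et al. (2025). An autonomous car follows another car at distance $0$, $1$, $2$ or $3$, starting at $2$. At distances $1$ and $2$, events $a$, $b$ and $c$ decrease, increase and preserve the distance, with probabilities $0.1$, $0.1$ and $0.8$. The process ends at $0$ (collision) or $3$ (escape).

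**Controlled system.** The supervisor tracks the distance and permits $a$ only when it believes the distance to be $2$. It always permits $b$ and $c$.

**System under attack.** After $a$ occurs, an attacker inserts a false reading $b$. The supervisor permits $a$ again, and a collision becomes possible.

**Detection.** The observation $ab$ is legal. However, its nominal probability is $0.1\times\frac19$, while the attack produces it with probability $0.1$. These odds of $9$ to $1$ correspond to confidence $0.9$. The task is to find the least such confidence over all attacks.

## 3 Model of the Controlled System

### 3.1 Supervisory Control

The plant $G=(X_G,\Sigma,\delta_G,x_{0,G})$ is a deterministic finite automaton with a partial transition function, extended to strings as usual. Its language is $\mathcal L(G)$, and $\Gamma_G(x)$ is the set of events defined at $x$. All events are observable, and those in $\Sigma_c\subseteq\Sigma$ are controllable.

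A supervisor $S$ (Ramadge and Wonham, 1987) is realized by a deterministic finite automaton $R=(X_R,\Sigma,\delta_R,x_{0,R})$. In state $r$ it enables the events in $\Gamma_R(r)$, and it disables only controllable events. The plant has a critical state $x_{crit}$, which is entered only by controllable events and is unreachable in the nominal closed loop $S/G$.

### 3.2 Stochastic Supervisory Control

Each $e\in\Gamma_G(x)$ has a probability $P_G(x,e)>0$, and these sum to one unless $\Gamma_G(x)$ is empty. Supervision renormalizes them (Kumar and Garg, 2001):

$$
p(r,x,e)=\frac{P_G(x,e)}{\sum_{\sigma\in\Gamma_R(r)\cap\Gamma_G(x)}P_G(x,\sigma)}
\qquad\text{for } e\in\Gamma_R(r)\cap\Gamma_G(x).
$$

We set $p(r,x,e)=0$ for all other events, and $p(r,x,\epsilon)=1$ for the empty string.

The nominal probability $L_p(S/G)(o)$ of a string $o$ is the product of these factors along the joint run of $R$ and $G$ on $o$. It is $0$ if there is no such run. The strings of positive probability form $\mathcal L(S/G)$.

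## 4 Model of the System under Sensor Attacks

### 4.1 Sensor Attacker

The attacker model is that of Meira-Góes et al. (2021). Given a set $\Sigma_a\subseteq\Sigma$ of compromised events, let

$$
\Sigma_i=\{ins(e):e\in\Sigma_a\},\qquad
\Sigma_d=\{del(e):e\in\Sigma_a\},\qquad
\Sigma_m=\Sigma\cup\Sigma_i\cup\Sigma_d.
$$

Two projections, applied letter by letter, give what the plant executes and what the supervisor sees:

| letter | $e$ | $del(e)$ | $ins(e)$ |
|---|---|---|---|
| $\Pi^G$ | $e$ | $e$ | $\epsilon$ |
| $\Pi^S$ | $e$ | $\epsilon$ | $e$ |

**Definition 1 (Attack strategy).** A strategy $A$ consists of an initial block $A(\epsilon,\epsilon)\in\Sigma_i^*$ and a partial map assigning a block $A(t,e)$ to a history $t\in\Sigma_m^*$ and an event $e\in\Sigma$. This block is the letter $e$, or $del(e)$ if $e\in\Sigma_a$ and the attacker deletes it, followed by a possibly empty string of insertions.

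The output of $A$ on $s=e_1\cdots e_n$ is

$$
A(s)=t_0t_1\cdots t_n,\qquad t_0=A(\epsilon,\epsilon),\qquad t_j=A(t_0\cdots t_{j-1},e_j).
$$

In particular, $\Pi^G(A(s))=s$.

### 4.2 Closed Loop under Attack

The attacked supervisor is $S_A=S\circ\Pi^S\circ A$. Thus the supervisor receives a whole block before the plant moves again. After block $t_j$, the supervisor and plant are in the states

$$
r_j=\delta_R\big(x_{0,R},\Pi^S(t_0\cdots t_j)\big),\qquad x_j=\delta_G(x_{0,G},e_1\cdots e_j).
$$

The string $s$ belongs to $\mathcal L(S_A/G)$ when every factor in the following product is defined and positive. Its probability is then

$$
L_p(S_A/G)(s)=\prod_{j=1}^n p(r_{j-1},x_{j-1},e_j).\tag{1}
$$

### 4.3 Class of Strategies

**Definition 2.** A strategy $A$ is *complete* if $A(s)$ is defined for every $s\in\mathcal L(S_A/G)$. It is *consistent* if, along these strings, it inserts only events that the supervisor enables at the moment of insertion. It is *successful* if one of these strings takes the plant to $x_{crit}$. We write $\Psi$ for the set of strategies with all three properties.

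The proofs below apply whether or not strategies are also required to have finite memory.

## 5 Probabilistic Detection of Sensor Attacks

The notions and problems in this section are due to Fahim et al. (2025).

### 5.1 Detection Level

The detection level of $s\in\mathcal L(S_A/G)$ is

$$
det_A(s)=\frac{L_p(S_A/G)(s)}{L_p(S_A/G)(s)+L_p(S/G)\big(\Pi^S(A(s))\big)}.\tag{2}
$$

It equals $1$ exactly when $\Pi^S(A(s))\notin\mathcal L(S/G)$.

### 5.2 Detection Language

The detection language $L^A_{det}$ consists of the strings of $\mathcal L(S_A/G)$ after which, for the first time, one more controllable event of the attacked system can reach $x_{crit}$. Define the *detection pairs* by

$$
X_{det}=\{(r,x):\delta_G(x,e)=x_{crit}\text{ for some }e\in\Gamma_R(r)\}.
$$

Every event entering $x_{crit}$ is controllable. Hence $s=e_1\cdots e_n$ lies in $L^A_{det}$ if and only if

$$
\begin{gathered}
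p(r_{j-1},x_{j-1},e_j)>0\ \text{ and }\ (r_{j-1},x_{j-1})\notin X_{det}\quad(1\le j\le n),\\
\text{and }\ (r_n,x_n)\in X_{det}.
\end{gathered}\tag{3}
$$

### 5.3 Detectability

**Definition 3.** For $\lambda\in(\frac12,1]$, the system is *$\lambda$-sa detectable* if

$$
dtc:=\inf\{det_A(s):A\in\Psi,\ s\in L^A_{det}\}\ge\lambda.
$$

The infimum is taken in $[0,1]$, so it is $1$ for the empty set.

**Problem 1.** Given $G$, $R$, $\Sigma_a$ and $\lambda$, decide whether the system is $\lambda$-sa detectable.

**Problem 2.** Given $G$, $R$ and $\Sigma_a$, find the largest such $\lambda$, denoted $\lambda^*$, if one exists.

## 6 Verification of $\lambda$-sa Detectability

### 6.1 Constructing the Weighted Verifier

A verifier state $(r,x,y)$ records the supervisor state, the true plant state, and the plant state implied by the observation.

**Definition 4.** The verifier $V$ has state set $X_R\times X_G\times X_G$ and initial state $(x_{0,R},x_{0,G},x_{0,G})$. A state $(r,x,y)$ is marked if $(r,x)\in X_{det}$. For $m\in\Sigma_m$, put $e=\Pi^G(m)$ and $f=\Pi^S(m)$. There is a transition

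$$
(r,x,y)\xrightarrow{\ m\ }\big(\delta_R(r,f),\delta_G(x,e),\delta_G(y,f)\big)
\quad\text{of weight}\quad\log\frac{p(r,x,e)}{p(r,y,f)}\tag{4}
$$

exactly when both of the following hold:

- **(V1)** $p(r,y,f)>0$.
- **(V2)** If $m$ is not an insertion, then $p(r,x,e)>0$ and $(r,x)\notin X_{det}$.

Let $\mathcal L_m(V)$ be the set of words leading from the initial state to a marked state, and let $w(u)$ be the total weight along such a word $u$. Put

$$
val=\inf_{u\in\mathcal L_m(V)}w(u)\in[-\infty,+\infty],\qquad
\varphi(z)=\frac{\exp(z)}{1+\exp(z)}.
$$

With $\varphi(-\infty)=0$ and $\varphi(+\infty)=1$, the map $\varphi$ is an increasing bijection from $[-\infty,+\infty]$ onto $[0,1]$. It therefore preserves all infima.

### 6.2 Reading Attacks in the Verifier

**Proposition 1.** *Let $A$ be complete and consistent, let $s\in\mathcal L(G)$, and suppose that $u=A(s)$ is defined and $\Pi^S(u)\in\mathcal L(S/G)$. Then $s\in L^A_{det}$ if and only if $u\in\mathcal L_m(V)$. In that case $det_A(s)=\varphi(w(u))$.*

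*Proof.* Apply the state update in (4) along $u=t_0\cdots t_n$. Every update is defined, because $\Pi^G(u)\in\mathcal L(G)$ and $\Pi^S(u)\in\mathcal L(S/G)$.

The components $(r,y)$ follow the nominal run on $\Pi^S(u)$, standing still at deletions. So (V1) always holds, and the denominators in (4) multiply to $L_p(S/G)(\Pi^S(u))$.

Insertions have numerator $1$ and satisfy (V2) vacuously. The other letters are the first letters of $t_1,\dots,t_n$. The first letter of $t_j$ has plant event $e_j$ and is read at $(r,x)=(r_{j-1},x_{j-1})$. So the numerators multiply to the product in (1), and (V2) holds throughout exactly when the first line of (3) holds. The last state is marked exactly when the second line of (3) holds.

This proves the equivalence. When it applies, $\exp(w(u))=L_p(S_A/G)(s)/L_p(S/G)(\Pi^S(u))$, and (2) gives the formula. ∎

Every marked word arises in this way, since an attacker can use it as a script.

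**Proposition 2.** *For every $u\in\mathcal L_m(V)$, there are $A\in\Psi$ and $s\in L^A_{det}$ with $A(s)=u$ and $det_A(s)=\varphi(w(u))$.*

*Proof.* Cut $u$ before each letter that is not an insertion. This gives $u=t_0\cdots t_n$ with $t_0\in\Sigma_i^*$. Let $e_j=\Pi^G(t_j)$ for $1\le j\le n$ and $s=e_1\cdots e_n$. Define

$$
A(\epsilon,\epsilon)=t_0,\qquad A(t_0\cdots t_{j-1},e_j)=t_j,\qquad A(t,e)=e\ \text{ in all other cases}.
$$

Then $A(s)=u$, and $A$ is total, hence complete. It only needs to remember its position in $u$, or that it has left $u$. It inserts only while its output is a prefix of $u$, and there (V1) says that the inserted event is enabled. So $A$ is consistent.

The run of $u$ in $V$ shows that $s\in\mathcal L(G)$ and $\Pi^S(u)\in\mathcal L(S/G)$. Proposition 1 gives $s\in L^A_{det}$ and $det_A(s)=\varphi(w(u))$. One more event can reach $x_{crit}$, so $A$ is successful. ∎

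### 6.3 Extracting the Detection Value

From now on we trim $V$, keeping only the set $X_V$ of states that lie on a path from the initial state to a marked state. This changes neither $\mathcal L_m(V)$ nor $w$.

We use the following standard fact (Cormen et al., 2022). Consider a directed graph with $N$ vertices, $M$ edges of real weight, and a source from which every vertex is reachable. In $O(N(N+M))$ operations, the Bellman–Ford algorithm reports a negative cycle if there is one, and otherwise returns the least weight of a path from the source to each vertex. For $V$, let $\mathbf{sp}$ be the vector of these values at the marked states.

**Theorem 1.** *Let $G$, $R$ and $\Sigma_a$ be as in Sections 3 and 4, and let $V$ be the trimmed verifier of Definition 4. Then*

$$
dtc=\varphi(val).
$$

*Consequently, for every $\lambda\in(\frac12,1]$:*

- *(a) If $V$ has a negative cycle, the system is not $\lambda$-sa detectable.*
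- *(b) If $V$ is nonempty and has no negative cycle, then $val=\min\mathbf{sp}$, and the system is $\lambda$-sa detectable if and only if $\dfrac{\exp(val)}{1+\exp(val)}\ge\lambda$.*
- *(c) If $V$ is empty, the system is $\lambda$-sa detectable.*

*Moreover, $\lambda^*$ exists if and only if $val>0$, and then $\lambda^*=\varphi(val)$.*

*Proof.* A detection level other than $1$ comes from an observation in $\mathcal L(S/G)$. Propositions 1 and 2 therefore give the two inclusions in

$$
\{det_A(s):A\in\Psi,\ s\in L^A_{det}\}\setminus\{1\}
=\{\varphi(w(u)):u\in\mathcal L_m(V)\}.\tag{5}
$$

Taking infima in $[0,1]$ yields $dtc=\varphi(val)$.

Since $V$ is trim, a negative cycle can be repeated arbitrarily often on the way to a marked state. So $val=-\infty$ in (a). In (b), $val=\min\mathbf{sp}$ by the definition of $\mathbf{sp}$, and in (c), $val=+\infty$. The conclusions follow from Definition 3 and $\varphi(0)=\frac12$. ∎

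**Example 1.** Take the system of Section 2 with $\Sigma_a=\{b\}$. The only detection pair is $(2,1)$. The trimmed verifier has the transitions below, together with a $c$-loop of weight $0$ at each unmarked state.

| from | letter | to | weight |
|---|---|---|---|
| $(2,2,2)$ | $a$ | $(1,1,1)$ | $0$ |
| $(1,1,1)$ | $b$ | $(2,2,2)$ | $0$ |
| $(1,1,1)$ | $del(b)$ | $(1,2,1)$ | $-\log 9$ |
| $(1,2,1)$ | $ins(b)$ | $(2,2,2)$ | $\log 9$ |
| $(1,1,1)$ | $ins(b)$ | $(2,1,2)$, marked | $\log 9$ |

Every marked word has weight $\log 9$, so $\lambda^*=0.9$. This agrees with Fahim et al. (2025).

### 6.4 Complexity

**Theorem 2.** *In the setting of Theorem 1, Problems 1 and 2 can be solved in $O(|\Sigma||X_V|^2)$ arithmetic operations once $V$ is built, and in $O(|\Sigma||X_R|^2|X_G|^4)$ operations in total. For rational input they can be solved exactly in polynomial time.*

*Proof.* There are $|X_R||X_G|^2$ triples, each with at most $3|\Sigma|$ outgoing transitions. After tabulating $p$, we build and trim $V$ in $O(|\Sigma||X_R||X_G|^2)$ operations. Bellman–Ford then gives both bounds.

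For rational input, use the standard device of multiplying the ratios in (4) instead of adding their logarithms (see, e.g., Czerwiński et al., 2022). Each finite label is a product of polynomially many ratios, so it has polynomial bit length. In case (b), the algorithm returns $\exp(val)$ exactly. ∎

### 6.5 Comparison with the Original Verifier

Let $V^\circ$ be obtained from $V$ by removing the insertions that leave marked states and trimming again. Let $val^\circ$ be the infimum of the weights of its marked words.

This is the verifier in Definition 6 of Fahim et al. (2025). Their states have four components, but the two supervisor components always agree, and their $(r,y,r,x)$ is our $(r,x,y)$. We read their formulas as their examples do: both the definition of $X_{det}$ and the renormalization range over plant events.

Let $\Psi^\circ\subseteq\Psi$ consist of the strategies that never insert while the current supervisor and plant states form a detection pair, even in the middle of a block.

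**Corollary 1.** *Theorems 1 and 2 hold with $V^\circ$ and $\Psi^\circ$ in place of $V$ and $\Psi$. For the full class $\Psi$, we have $dtc\le\varphi(val^\circ)$.*

*Proof.* If $A\in\Psi^\circ$, the marked word in Proposition 1 uses no removed transition. If $u\in\mathcal L_m(V^\circ)$, the strategy of Proposition 2 makes only the insertions in $u$, so it lies in $\Psi^\circ$. Thus (5) holds for $V^\circ$ and $\Psi^\circ$, and the remaining arguments are unchanged. The inequality follows from $\Psi^\circ\subseteq\Psi$. ∎

A negative answer from the original test is therefore always correct. A positive answer can be wrong, because an attacker may pass through a detection pair inside a block, where the plant has no opportunity to move.

**Example 2.** Let $\Sigma=\Sigma_c=\{a,b,c\}$ and $\Sigma_a=\{b\}$. The plant starts in $0$ and has the following transitions, with probabilities in parentheses.

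| $G$ | $a$ | $b$ | $c$ |
|---|---|---|---|
| $0$ | $x_{crit}$ $(0.25)$ | $1$ $(0.5)$ | $2$ $(0.25)$ |
| $1$ | $1$ $(0.1)$ | $1$ $(0.3)$ | $1$ $(0.6)$ |
| $2$ | $x_{crit}$ $(1)$ | – | – |

The supervisor starts in $\alpha$.

| $R$ | $a$ | $b$ | $c$ |
|---|---|---|---|
| $\alpha$ | – | $\beta$ | $\alpha$ |
| $\beta$ | $\beta$ | $\gamma$ | – |
| $\gamma$ | – | $\gamma$ | $\beta$ |

The nominal system is safe: after $b$ the plant stays in $1$, and after $c$ the system stops in $(\alpha,2)$. The detection pairs are $(\beta,0)$ and $(\beta,2)$.

Before trimming, four letters leave $(\alpha,0,0)$. The letters $b$ and $del(b)$ trap the plant in state $1$. The letter $c$ leads to $(\alpha,2,2)$, which is unmarked and has no outgoing transition. The letter $ins(b)$ leads to the marked state $(\beta,0,1)$ with weight $\log\frac32$. Hence $\mathcal L_m(V^\circ)=\{ins(b)\}$, and the original test declares the system $0.6$-sa detectable.

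Now let $A$ begin with $ins(b)\,ins(b)$ and forward every event afterwards. This strategy is complete and consistent. The plant first moves from $(\gamma,0)\notin X_{det}$. Event $c$ has probability $\frac13$ there and leads to $(\beta,2)\in X_{det}$. Thus $A\in\Psi$ and $c\in L^A_{det}$. The observation $bbc$ has nominal probability $\frac23\cdot\frac34\cdot\frac23=\frac13$, so

$$
det_A(c)=\tfrac12.
$$

The system is not $\lambda$-sa detectable for any $\lambda\in(\frac12,1]$. The verifier $V$ finds this attack: it marks $ins(b)\,ins(b)\,c$ with weight $0$.

## 7 Conclusion

For the fully observed finite-state model considered here, the shortest-path test follows from identity (5). The negative-cycle case, the threshold criterion and the optimal confidence level all come from taking its infimum. The identity holds for all complete, consistent and successful strategies when the verifier stops only plant moves at detection pairs. When insertions are stopped as well, as in the original construction, it holds for the subclass $\Psi^\circ$.
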